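\documentclass[12pt,authoryear]{elsarticle}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[english]{babel}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{conclusion}[theorem]{Conclusion}
\newenvironment{proof}{\par\noindent\textbf{Proof.} }{\hfill$\square$\par\medskip}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Corr}{Corr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\title{On the weights that make a mixture of copulas\\ interlaced $\rho$-mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\begin{abstract}
For the stationary Markov chain generated by a finite mixture of copulas, $\rho$-mixing, $\beta$-mixing, $\phi$-mixing and lower $\psi$-mixing depend only on which weights are positive. We show that for interlaced $\rho$-mixing the values of the weights matter, and we determine the possible dependence. A subset of the simplex is the set of interlaced $\rho$-mixing weights of some copulas if and only if it is a countable union of closed sets. The copulas can be taken symmetric and absolutely continuous, with all their mixtures $\rho$-mixing and $\beta$-mixing at a common exponential rate. For instance, there are two copulas whose mixture is interlaced $\rho$-mixing exactly when its weights are rational.
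\end{abstract}

\maketitle

\section{Introduction}
\subsection{Motivation and background}

Limit theorems for a Markov model built from a mixture of copulas require a mixing condition, and the weights of the mixture are usually unknown. One therefore wants to verify the condition without knowing the weights.

For the classical conditions this is possible. Following \citet{LonPel2012} and \citet{Longla2013}, \citet{Longla2015} proved that a mixture inherits $\rho$-mixing, $\beta$-mixing, $\phi$-mixing and lower $\psi$-mixing from any component of positive weight. \citet{LMD2021} gave a counterpart for $\alpha$-mixing of ergodic aperiodic chains. If two weight vectors have the same support, then each of the two mixtures is a component of the other. So these conditions depend on the weights only through their support.

Interlaced $\rho$-mixing, or $\rho^*$-mixing, is less well understood. For Markov chains it follows from lower $\psi$-mixing \citep{Bradley1997}. It does not follow from $\rho$-mixing \citep{Bradley2001}, even under reversibility \citep{Bradley2015}. \citet{Longla2015} left open whether a mixture inherits it from one component.

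We ask a different question, which we have not found in the literature. \emph{With the components fixed and all weights positive, can $\rho^*$-mixing be gained or lost by changing the weights? If so, which sets of weights can be the $\rho^*$-mixing ones?} Such a change multiplies the transition probabilities by factors bounded away from zero and infinity. It cannot affect whether two finite sets of variables have maximal correlation 1, and that is how $\rho^*$-mixing fails in \citet{Bradley2015} (see Remark \ref{finite}). One might thus expect the weights to be irrelevant here too.

We show that they are relevant, and that the only restriction on the set of $\rho^*$-mixing weights is the one imposed by semicontinuity. A negative answer to Longla's question is one special case.

\subsection{Definitions}

A copula $C$ is a distribution function on $[0,1]^2$ with uniform marginals. It generates the stationary Markov chain $(U_t,t\in\mathbb Z)$ for which $(U_0,U_1)$ has distribution $C$. The copula is symmetric if $C(x,y)=C(y,x)$, that is, if the chain is reversible. For $S\subset\mathbb Z$ we write $U_S=(U_t,t\in S)$.

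\begin{definition}
The maximal correlation $\rho(U_S,U_T)$ is the supremum of $|\Corr(f,g)|$ over nonconstant square integrable functions $f$ of $U_S$ and $g$ of $U_T$. For $n\ge1$, let $\rho_n=\rho(U_0,U_n)$, let $\beta_n$ be the total variation distance between the law of $(U_0,U_n)$ and the product of its marginals, and let
\[
\rho_n^*=\sup\big\{\rho(U_S,U_T):\ S,T\subset\mathbb Z\text{ nonempty},\ \operatorname{dist}(S,T)\ge n\big\}.
\]
The chain is $\rho$-mixing, $\beta$-mixing or $\rho^*$-mixing if the corresponding coefficient tends to $0$.
\end{definition}

By approximation in $L^2$, finite sets $S,T$ and bounded functions $f,g$ suffice in the definition of $\rho_n^*$. We use the following fact about Markov chains \citep[Theorem 3.3(6)]{Bradley2005}:
\begin{equation}\label{zeroone}
\text{if $\rho_n^*<1$ for some $n$, then $\rho_n^*\to0$ at least exponentially fast.}
\end{equation}

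\begin{definition}
Let $k\ge2$ and $\Delta=\{a\in[0,1]^k:a_1+\dots+a_k=1\}$. Given copulas $C_1,\dots,C_k$ and $a\in\Delta$, denote by $\rho_n(a)$, $\beta_n(a)$ and $\rho_n^*(a)$ the coefficients of the chain generated by $\sum_i a_iC_i$. The set of $\rho^*$-mixing weights is
\[
W(C_1,\dots,C_k)=\{a\in\Delta:\rho_n^*(a)\to0\}.
\]
\end{definition}

An $F_\sigma$ set is a countable union of closed sets.

\subsection{Setup and Results}

Fix $k\ge2$. Theorem \ref{semi} gives a restriction that all mixtures obey, and Theorem \ref{sets} shows that the set of $\rho^*$-mixing weights obeys no other. Theorem \ref{profile} is the quantitative statement behind it. The proofs are in Section 2 and examples are in Section 3.

\begin{theorem}[Semicontinuity]\label{semi}
For any copulas $C_1,\dots,C_k$ and any $n\ge1$, the function $a\mapsto1-\rho_n^*(a)$ is upper semicontinuous on $\Delta$. The set $W(C_1,\dots,C_k)$ is an $F_\sigma$ set.
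\end{theorem}

\begin{theorem}[Mixing weights]\label{sets}
A set $W\subset\Delta$ equals $W(C_1,\dots,C_k)$ for some copulas $C_1,\dots,C_k$ if and only if it is an $F_\sigma$ set. In that case, given $\varepsilon\in(0,1)$, the copulas can be chosen symmetric and absolutely continuous, with
\begin{equation}\label{fast}
\rho_n(a)\le\varepsilon^n\quad\text{and}\quad\beta_n(a)\le\varepsilon^n\qquad\text{for all }a\in\Delta,\ n\ge1.
\end{equation}
\end{theorem}

Up to constant factors, the upper semicontinuous function in Theorem \ref{semi} is arbitrary as well.

\begin{theorem}[Prescribed coefficients]\label{profile}
Let $r:\Delta\to[0,1]$ be upper semicontinuous and let $\varepsilon\in(0,1)$. There are symmetric absolutely continuous copulas $C_1,\dots,C_k$ that satisfy (\ref{fast}) and
\begin{equation}\label{two}
10^{-5}\,r(a)\le1-\rho_n^*(a)\le2\cdot4^n\,r(a)\qquad\text{for all }a\in\Delta,\ n\ge1.
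\end{equation}
\end{theorem}

\section{Proofs of the Theorems}

\subsection{Theorem \ref{semi}}

As observed by \citet{Longla2015}, the law of $(U_0,\dots,U_m)$ under the mixture is
\begin{equation}\label{words}
\sum_{i_1,\dots,i_m}a_{i_1}\cdots a_{i_m}\,\nu^{(i_1,\dots,i_m)},
\end{equation}
where $\nu^{(i_1,\dots,i_m)}$ is the law of the Markov vector with successive copulas $C_{i_1},\dots,C_{i_m}$. So the variances and the covariance of two fixed bounded functions of finitely many $U_t$ are polynomials in $a$. Their absolute correlation, defined as $0$ where a variance vanishes, is lower semicontinuous in $a$. Hence so is the supremum $\rho_n^*(a)$. By (\ref{zeroone}),
\[
W(C_1,\dots,C_k)=\bigcup_{n\ge1}\{a:\rho_n^*(a)\le1/2\},
\]
and each set in this union is closed.

\subsection{Theorem \ref{sets}}

Necessity is Theorem \ref{semi}. Conversely, let $W=\bigcup_{i\ge1}F_i$ with $F_i$ closed, and put $r=\sup_i2^{-i}\mathbf 1_{F_i}$. For $t>0$ the set $\{r\ge t\}$ is a finite union of sets $F_i$, so $r$ is upper semicontinuous. Take the copulas of Theorem \ref{profile}. If $a\in W$, then $\rho_1^*(a)<1$ and (\ref{zeroone}) applies. If $a\notin W$, then $\rho_n^*(a)=1$ for all $n$.

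\subsection{Theorem \ref{profile}}

We first describe the plan. We build a reversible chain that rests at a state $o$ and makes rare excursions into finite graphs $G_N$. We estimate $\rho^*_n$ by measuring how easily an excursion can be erased by changing the path at one time after another. The only hard excursions cross $G_N$ from end to end. Near both ends their path is almost forced, a device adapted from \citet{Bradley2015}. A crossing can still be erased if it passes by one of many gates in the middle of $G_N$, and the probability of this is comparable to a polynomial in $a$ that we are free to choose.

\subsubsection*{Step 1. Polynomials}

For $N\ge2$ let $r_N(a)=\max_{a'\in\Delta}\big(r(a')-N|a-a'|\big)$. These functions are continuous, and they decrease to $r$ because $r$ is upper semicontinuous. Put $F=r_N+2/N$. The Bernstein polynomials of $F$ converge uniformly on $\Delta$. Hence there is $m>N$ such that
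\[
\Big|\sum_{(i)}F(\hat a_{(i)})\,a_{i_1}\cdots a_{i_{m-N}}-F(a)\Big|\le\frac1N\qquad(a\in\Delta).
\]
Here $(i)$ runs over the words of length $m-N$ in $\{1,\dots,k\}$, and $\hat a_{(i)}\in\Delta$ is the vector of letter frequencies of $(i)$.

List each word $\lceil2^mF(\hat a_{(i)})\rceil$ times and number the entries of the list $c=1,\dots,q$. If entry $c$ is the word $(i)$, put
\[
b_{c,l}=\begin{cases}a_{i_l}/2,&1\le l\le m-N,\\ 1/2,&m-N<l\le m,\end{cases}
\qquad B_c=\prod_{l=1}^mb_{c,l},\qquad R_N(a)=\sum_{c=1}^qB_c.
\]
Rounding contributes between $0$ and $2^{-m}\le1/N$, so $r_N+1/N\le R_N\le r_N+4/N$. Thus
\begin{equation}\label{RN}
R_N(a)\ge r(a)+1/N,\qquad \lim_{N\to\infty}R_N(a)=r(a).
\end{equation}

\subsubsection*{Step 2. The graph $G_N$}

In this step $N$ is fixed and is mostly omitted from the notation. Put
\[
L=2N+1+q(m+1),\qquad j_c=N+1+(c-1)(m+1).
\]
The graph has three kinds of vertices, and the subscript of a vertex is its \emph{level}:
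\begin{itemize}
\item \emph{main} vertices $v_j$, for $1\le j\le L$;
\item \emph{side} vertices $s_{j_c+1},\dots,s_{j_c+m}$, which form \emph{cell} $c$, for $1\le c\le q$;
\item \emph{express} vertices $h_j$, for $0\le j\le L-1$.
\end{itemize}
Main and side vertices are called \emph{ordinary}. Side vertices have levels in $[N+2,L-N-1]$. The edges, and their symmetric weights $A(x,y)$, are as follows.
\begin{itemize}
\item Every ordinary vertex of level $j<L$ is joined to $v_{j+1}$ with weight $1$.
\item The vertices $v_{j_c},s_{j_c+1},\dots,s_{j_c+m}$ form a path with successive weights $b_{c,1},\dots,b_{c,m}$.
\item Every $h_j$ is joined to all vertices of level $j+1$ with weight $1$.
\item The vertex $s_{j_c+m}$ is joined to $h_{j_c+m+1}$ with weight $1$. This edge is the \emph{gate} of cell $c$.
\end{itemize}
For all other pairs $A=0$. Edges join consecutive levels, so degrees are at most $6$. The gates are the only edges from an ordinary vertex up to an express vertex.

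The vertices $v_j$ with $2\le j\le N$ or $L-N+1\le j\le L-1$ are called \emph{rigid}. All other vertices are \emph{soft}. The neighbors of a rigid $v_j$ are $v_{j-1}$, $v_{j+1}$ and $h_{j-1}$.

Put $d(j)=\min(j-1,L-j,N)$ and
\[
K=L+1,\qquad M=KN,\qquad\eta=\frac{\varepsilon^2}{600\,NL(L+3)}.
\]
Define positive functions $u$ and $\lambda$ on $G_N$ by
\[
u(x)=\begin{cases}\eta^{Md(j)},&x\text{ ordinary of level }j,\\ \eta^{(M-K)d(j+1)},&x=h_j,\end{cases}
\]
\[
\lambda(x)=\begin{cases}\eta^{MN+1},&x\text{ ordinary and soft},\\ u(x)\big/\sum_yA(x,y)u(y),&x\text{ rigid},\\ \eta^{M-L+j},&x=h_j.\end{cases}
\]
Neither function depends on $a$. Finally, let
\[
Q(x,y)=\lambda(x)A(x,y)\frac{u(y)}{u(x)},\qquad\delta(x)=1-\sum_yQ(x,y).
\]
The \emph{outward} step from a rigid vertex is the step to its main neighbor with the smaller value of $d$.

\begin{lemma}\label{est}
For every $a\in\Delta$ the following hold.
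\begin{enumerate}
\item Outward steps have $Q\ge1-2\eta$, and all other steps have $Q\le\eta$.
\item $\delta=0$ at rigid vertices, and $1/2\le\delta\le1$ at soft vertices.
\item $\lambda(x)\le\eta\lambda(h_j)$ for every ordinary $x$ and every $j$. Also $\lambda(h_j)=\eta^2\lambda(h_{j-2})$.
\item $Q$ is self-adjoint on $\ell^2(G_N,u^2/\lambda)$, with norm at most $\varepsilon/4$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\eta^{MN}\le u\le1$, every step from a soft ordinary vertex has $Q\le\eta$. The ordinary neighbors $y$ of $h_j$ have $u(y)\le u(h_j)$, and its express neighbors have $u(y)\le\eta^{-(M-K)}u(h_j)$. So $Q(h_j,y)\le\eta^{K-L}=\eta$.

Let $v_j$ be rigid and $d=d(j)\le N-1$. Then $\delta(v_j)=0$ by the choice of $\lambda$. The values of $u$ at the outward neighbor, at the other main neighbor and at $h_{j-1}$ are in the ratio $1:\eta^{2M}:\eta^{M-Kd}$, and $M-Kd\ge1$. This proves Statement 1, and Statement 2 follows from $6\eta\le1/2$.

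The outward neighbor alone gives $\lambda(v_j)\le\eta^M$. So $\lambda\le\eta^M$ at all ordinary vertices, while $\lambda\ge\eta^{M-1}$ at express vertices. This gives Statement 3.

The quantity $u(x)^2Q(x,y)/\lambda(x)=A(x,y)u(x)u(y)$ is symmetric. So $Q$ is unitarily equivalent to the symmetric matrix $\sqrt{Q(x,y)Q(y,x)}$. The reverse of an outward step is not outward, so the entries of this matrix are at most $\sqrt\eta$. Its norm is at most $6\sqrt\eta\le\varepsilon/4$.
\end{proof}

A \emph{crossing} is a path of ordinary vertices with levels $1,2,\dots,L$, or the reverse of such a path. Read upward, a crossing visits the first $l_c\in\{0,\dots,m\}$ vertices of cell $c$ and no others in that cell. It is determined by its direction and the \emph{depths} $l_1,\dots,l_q$. The functions $u$ and $\lambda$ agree at $s_j$ and $v_j$. So, for a fixed direction, the product of $Q$ along a crossing is proportional to the product probability
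\begin{equation}\label{mu}
\mu(l_1,\dots,l_q)=\prod_{c=1}^q\frac{b_{c,1}\cdots b_{c,l_c}}{Z_c},
\end{equation}
where the normalizing constants satisfy $1\le Z_c\le2$. A crossing is \emph{open} if $l_c=m$ for some $c$, and \emph{locked} otherwise. With $R=\min(R_N(a),1)$,
\begin{equation}\label{open}
\mu(\text{open})\ge1-\prod_c(1-B_c/2)\ge1-e^{-R/2}\ge R/3.
\end{equation}

\subsubsection*{Step 3. The copulas}

The state space consists of a point $o$ and the disjoint graphs $G_N$, $N\ge2$. On $G_N$ put $\pi=z_Nu^2/\lambda$, with $z_N>0$ so small that
\begin{equation}\label{small}
\sum_{x\in G_N}\sqrt{\pi(x)}\le\frac{\varepsilon2^{-N}}{1000},\qquad
2L\,\pi(G_N)^2\le\frac{\pi(v_1)}N\prod_{j=1}^{L-1}Q(v_j,v_{j+1}).
\end{equation}
The second condition can be met because its left side is quadratic in $z_N$ and its right side is linear. Neither condition involves $a$. Let $\zeta=\sum_N\pi(G_N)\le\varepsilon/1000$ and $\pi(o)=1-\zeta$. Set $Q=0$ between different graphs. For $x,y\ne o$ define
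\[
P_a(x,y)=Q(x,y),\qquad P_a(x,o)=\delta(x),\qquad P_a(o,x)=\frac{\pi(x)\delta(x)}{\pi(o)},
\]
and let $p=P_a(o,o)$ be the remaining probability. Then $p\ge1/2$. The kernel $P_a$ is reversible with respect to $\pi$, aperiodic, and affine in $a$. It is irreducible, because soft vertices lead to $o$ and rigid vertices lead outward to $v_1$ or $v_L$. Let $(X_t,t\in\mathbb Z)$ be the stationary chain with kernel $P_a$.

Partition $[0,1]$, up to a null set, into intervals $J_x$ of length $\pi(x)$. The function equal to $P_a(x,y)/\pi(y)$ on $J_x\times J_y$ is a symmetric copula density, and it is affine in $a$. So it is the density of $\sum_ia_iC_i$, where $C_i$ is the copula obtained at the $i$th vertex of $\Delta$.

The chain $U$ generated by this mixture is obtained by drawing $U_t$ uniformly from $J_{X_t}$, independently given $X$. Each $X_t$ is a function of $U_t$. Conversely, let $S$ and $T$ be disjoint. Conditioning $f(U_S)$ and $g(U_T)$ on $X$ gives functions of $X_S$ and $X_T$ with the same covariance and no larger variances. So $U$ and $X$ have the same $\rho_n$ and $\rho_n^*$. They have the same $\beta_n$, since the density of $(U_0,U_n)$ is constant on each $J_x\times J_y$. From now on we fix $a$ and work with $X$.

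If $f$ is centered with norm $1$ in $\ell^2(\pi)$, then $\sum_{x\neq o}\pi(x)|f(x)|\le\sqrt\zeta$, and so $|f(o)|\le2\sqrt\zeta$. By Lemma \ref{est},
\[
|\langle f,P_af\rangle|\le f(o)^2+2|f(o)|\sqrt\zeta+\varepsilon/4\le8\zeta+\varepsilon/4\le\varepsilon.
\]
As $P_a$ is self-adjoint, $\rho_n(a)\le\varepsilon^n$. Applying this bound to $\mathbf 1_x/\pi(x)-1$ gives $\sum_y|P_a^n(x,y)-\pi(y)|\le\varepsilon^n\pi(x)^{-1/2}$. Hence $\beta_n(a)\le\frac12\varepsilon^n\sum_x\sqrt{\pi(x)}\le\varepsilon^n$. This proves (\ref{fast}).

\subsubsection*{Step 4. The upper bound in (\ref{two})}

Fix $n$ and take $N\ge2n$. Let $\Gamma$ be the event that $(X_1,\dots,X_L)$ is an upward crossing of $G_N$. Given $\Gamma$, the depths have law $\mu$.

Let $S$ be the intersection of $[1,L]$ with a residue class modulo $2n$. Its extreme points satisfy $t_0=\min S\le N$ and $t_1=\max S\ge L-N+1$. Let $X'$ be a conditionally independent copy of $X$ given $X_S$, and let $\Gamma'$ be the event $\Gamma$ for $X'$. Then
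\[
\E\Var(\mathbf 1_\Gamma\mid X_S)=\PP(\Gamma\setminus\Gamma').
\]
On $\Gamma$ we have $X'_{t_0}=v_{t_0}$ and $X'_{t_1}=v_{t_1}$. There are three ways for $\Gamma'$ to fail.

First, we may have $X'_t\ne v_t$ for some $t\in[1,t_0)\cup(t_1,L]$. By the Markov property, reversibility and Lemma \ref{est}, this has probability at most $4N\eta$ given $\Gamma$.

Second, $X'$ may visit $o$ between $t_0$ and $t_1$. Then it is in $G_N$ at time $t_0$ and steps from $o$ into $G_N$ within the next $L$ steps. Since $X'$ has the law of $X$, the unconditional probability of this is at most $2L\pi(G_N)^2$. By (\ref{small}), that is at most $\PP(\Gamma)/N$.

Third, $X'$ may stay in $G_N$ during $[t_0,t_1]$ and visit an express vertex. Levels change by one at each step, so $X'_t$ has level $t$ throughout this interval. Its first express vertex is then reached through the gate of a cell $c$, after a visit to every vertex of that cell. One of the last $2n$ times spent in the cell belongs to $S$. Hence $X$ has depth $l_c\ge m-2n+1$. The last $N$ factors of $B_c$ equal $1/2$, so
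\[
\sum_c\mu(l_c\ge m-2n+1)\le\sum_c2\,b_{c,1}\cdots b_{c,m-2n+1}=4^nR_N(a).
\]

Adding the three bounds, we get
\[
\frac{\E\Var(\mathbf 1_\Gamma\mid X_S)}{\Var\mathbf 1_\Gamma}\le\chi_N:=\frac{4N\eta+1/N+4^nR_N(a)}{1-\PP(\Gamma)},
\]
and $\chi_N\to4^nr(a)$ by (\ref{RN}).

Use this for the residue classes of $0$ and of $n$, which are at distance $n$. If $\chi_N<1/2$, the two conditional expectations of $\mathbf 1_\Gamma-\PP(\Gamma)$ each make an angle at most $\arcsin\sqrt{\chi_N}$ with that variable in $L^2$. Their correlation is therefore at least $\cos(2\arcsin\sqrt{\chi_N})=1-2\chi_N$. So $1-\rho_n^*(a)\le2\chi_N$, which also holds trivially if $\chi_N\ge1/2$. Letting $N\to\infty$ gives the upper bound.

\subsubsection*{Step 5. One excursion}

An \emph{excursion} $e$ is a sequence $(x_1,\dots,x_\ell)$ in one graph $G_N$, placed on $\ell\ge1$ consecutive times, whose weight
\[
w(e)=p^{-\ell-1}P_a(o,x_1)Q(x_1,x_2)\cdots Q(x_{\ell-1},x_\ell)P_a(x_\ell,o)
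\]
is positive. In particular $x_1$ and $x_\ell$ are soft. We write $|e|=\ell$ and regard $e$ as a path equal to $o$ at all other times. The constant path $o$ is denoted by $\varnothing$, with $w(\varnothing)=1$. Weights are invariant under translation and reversal. For $\ell\ge2$,
\begin{equation}\label{w}
w(e)=\frac{z_N\,\delta(x_1)u(x_1)\,\delta(x_\ell)u(x_\ell)}{\pi(o)\,p^{\ell+1}}\prod_{1<t<\ell}\lambda(x_t)\prod_{t<\ell}A(x_t,x_{t+1}).
\end{equation}
Two such paths, one of which may be $\varnothing$, are \emph{adjacent} if they differ at exactly one time and are not both excursions of length one.

\begin{lemma}\label{move}
To every excursion $e$ in $G_N$ that is not a locked crossing, one can assign an adjacent path $\Phi e$ as follows. If $|e|=1$, then $\Phi e=\varnothing$. Otherwise $\Phi e$ is an excursion in $G_N$, obtained by erasing an end of $e$ or by changing one of its first $L+1$ entries, and $w(e)\le4\eta\,w(\Phi e)$.
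\end{lemma}

\begin{proof}
Let $\ell\ge2$. If $x_2$ is soft, erase $x_1$. By reversibility,
\[
\frac{w(e)}{w(\Phi e)}=\frac{\delta(x_1)Q(x_2,x_1)}{p\,\delta(x_2)}\le4\eta.
\]
Otherwise, if $x_{\ell-1}$ is soft, erase $x_\ell$. We may now assume that $x_2$ and $x_{\ell-1}$ are rigid, so that $\ell\ge3$.

Every edge at an express vertex has the largest possible weight $A=1$. By (\ref{w}) and Lemma \ref{est}, we thus get $w(e)\le\eta\,w(\Phi e)$ by replacing an interior ordinary entry by an express vertex, or an interior entry $h_j$ by $h_{j-2}$, provided that the new vertex is joined to the two neighboring entries.

Suppose that the levels of $e$ are not monotone. Let $x_\tau$ be the first turning point, so that $2\le\tau\le L+1$.
\begin{enumerate}
\item[(a)] If $x_\tau$ is a local maximum, its level $j$ is at least that of $x_2$, so $j\ge2$. Replace it by $h_{j-2}$, which is joined to every vertex of level $j-1$.
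\item[(b)] If $x_\tau$ is a local minimum, take the largest $t\in[2,\tau]$ such that $x_2,\dots,x_t$ are ordinary. Let $j$ be the level of $x_t$. Then $x_{t-1}$ has level $j+1$, and $x_{t+1}$ either has level $j+1$ or equals $h_{j-1}$. Replace $x_t$ by $h_j$.
\end{enumerate}

Suppose that the levels are monotone, so that $\ell\le L+1$. By reversal we may assume that they increase. Then $x_\ell$ is a main vertex, since it is an upper neighbor of a rigid vertex. If all entries are ordinary, then $x_1\in\{v_1,v_{L-N}\}$ and $x_\ell\in\{v_{N+1},v_L\}$. So the following cases are exhaustive.
\begin{enumerate}
\item[(c)] Some entry is express. Let $x_t=h_j$ be the last one. Then $t\le\ell-2$, and we replace $x_{t+1}$ by $h_{j+1}$.
\item[(d)] $e=(v_1,\dots,v_{N+1})$ or $e=(v_{L-N},\dots,v_L)$. In the first case replace $v_{N+1}$ by $h_{N-1}$, and in the second replace $v_{L-N}$ by $h_{L-N}$. In both cases (\ref{w}) gives
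\[
w(e)/w(\Phi e)\le2\eta^{MN-(M-K)(N-1)}\le2\eta.
\]
\item[(e)] $e$ is a crossing, hence an open one. Take the first $c$ with $l_c=m$, and use its gate to replace $v_{j_c+m+1}$ by $h_{j_c+m+1}$.
\end{enumerate}
This defines $\Phi$ in all cases.
\end{proof}

By Lemma \ref{est}, $\PP(X_1\ne o,\dots,X_\ell\ne o)\le\zeta4^{1-\ell}$. Since $\pi(o)\geq 1/2$ and $p\ge1/2$, the excursions placed on a given set of $\ell$ consecutive times satisfy
\begin{equation}\label{mass}
\sum_ew(e)\le8\zeta\,2^{1-\ell}<1.
\end{equation}

\begin{lemma}\label{one}
Let $I$ be a finite interval of times. Let $g$ be a bounded function on the excursions placed within $I$, and put $g(\varnothing)=0$. Then
\[
r(a)\sum_ew(e)g(e)^2\le256\sum_{\{e,e'\}}\min\big(w(e),w(e')\big)\big(g(e)-g(e')\big)^2,
\]
where the last sum is over unordered adjacent pairs among these excursions and $\varnothing$.
\end{lemma}

\begin{proof}
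It is enough to treat the excursions in one graph $G_N$ and then sum over $N$. For these, let $\|g\|^2=\sum_ew(e)g(e)^2$, which is finite by (\ref{mass}), and let $\mathcal E$ be the sum over adjacent pairs.

Let $\mathcal U$ be the set of excursions that are not locked crossings. Since $|G_N|\le3L$, an excursion has at most $3L(L+3)$ preimages under $\Phi$, and $4\eta\cdot3L(L+3)\le1/(40N)$. The map $\Phi$ strictly increases weights, so the pairs $\{e,\Phi e\}$ are distinct. The inequality $g(e)^2\le2(g(e)-g(\Phi e))^2+2g(\Phi e)^2$ therefore gives
\begin{equation}\label{U}
\|g\mathbf 1_{\mathcal U}\|^2\le2\mathcal E+\frac{\|g\|^2}{20N}.
\end{equation}

Now consider the crossings with a given position and direction. Their normalized weights are given by (\ref{mu}). Each marginal of $\mu$ satisfies $\mu_c(l)\le\mu_c(l-1)/2$. So for a function $\varphi$ of $l$ with $\varphi(0)=0$, the triangle inequality in $\ell^2(\mu_c)$ gives
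\[
\|\varphi\|_{\mu_c}\le\Big(\sum_{l\ge1}\mu_c(l)\big(\varphi(l)-\varphi(l-1)\big)^2\Big)^{1/2}+2^{-1/2}\|\varphi\|_{\mu_c}.
\]
As $(1-2^{-1/2})^{-2}<12$, every $\varphi$ satisfies
\[
\Var_{\mu_c}\varphi\le12\sum_{l\ge1}\mu_c(l)\big(\varphi(l)-\varphi(l-1)\big)^2.
\]
Lowering one depth by $1$ gives an adjacent crossing of larger weight. By the Efron--Stein inequality, $\Var_\mu g$ times the total weight of these crossings is thus at most $12$ times the part of $\mathcal E$ that comes from pairs of them.

Averaging $(\E_\mu g)^2\le2g^2+2(g-\E_\mu g)^2$ over the open crossings, and using (\ref{open}), gives
\[
\E_\mu g^2\le\frac9R\Big(\Var_\mu g+\E_\mu\big(g^2\mathbf 1_{\rm open}\big)\Big).
\]
Open crossings belong to $\mathcal U$. Multiply by the total weight and sum over positions and directions. The crossings then contribute at most $(9/R)(12\mathcal E+\|g\mathbf 1_{\mathcal U}\|^2)$ to $\|g\|^2$. By (\ref{U}) and $R\ge1/N$,
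\[
\|g\|^2\le\frac{108\,\mathcal E+10\|g\mathbf 1_{\mathcal U}\|^2}R\le\frac{128\,\mathcal E}R+\frac{\|g\|^2}2.
\]
Since $R\ge r(a)$, the lemma follows.
\end{proof}

\subsubsection*{Step 6. Many excursions}

Let $V=\{-J,\dots,J\}$, and let $\nu$ be the law of $X_V$ given $X_{-J-1}=X_{J+1}=o$. Call two excursions \emph{compatible} if their sets of times are at distance at least $2$. A path on $V$ is the same thing as a set $\xi$ of pairwise compatible excursions within $V$, and $\nu(\xi)$ is proportional to $\prod_{e\in\xi}w(e)$. We write $e\sim\xi$ if $e$ lies within $V$ and is compatible with every member of $\xi$. In that case we put $\nabla_ef(\xi)=f(\xi\cup\{e\})-f(\xi)$.

The next lemma is a standard low-density estimate. It combines a birth and death dynamics of the kind used by \citet{FFG2001} with the coupling arguments of \citet{BubleyDyer1997} and \citet{Chen1998}.

\begin{lemma}\label{gas}
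Every bounded function $f$ satisfies
\[
\Var_\nu f\le2\sum_\xi\nu(\xi)\sum_{e\sim\xi}w(e)\big(\nabla_ef(\xi)\big)^2.
\]
\end{lemma}

\begin{proof}
An excursion of length $\ell$ has $|e|+\ell+1\le3\ell|e|$ positions at which it is incompatible with $e$. By (\ref{mass}),
\begin{equation}\label{dilute}
\sum_{e'\text{ incompatible with }e}w(e')|e'|\le24\zeta|e|\sum_{\ell\ge1}\ell^22^{1-\ell}=288\zeta|e|\le\frac{|e|}2.
\end{equation}
By dominated convergence, we may assume that only finitely many excursions are allowed. Let $\mathcal L$ generate the process in which each $e\in\xi$ is removed at rate $1$ and each $e\sim\xi$ is added at rate $w(e)$. This process is reversible for $\nu$, and its Dirichlet form is the double sum in the statement. So it suffices to show that $\kappa\ge1/2$ whenever $\mathcal Lf=-\kappa f$ with $f$ nonconstant.

Let $\Lambda>0$ be the maximum of $|\nabla_ef(\xi)|/|e|$. After changing the sign of $f$ if necessary, choose $e\sim\xi$ with $\nabla_ef(\xi)=\Lambda|e|$. Consider
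\[
-\kappa\Lambda|e|=\mathcal Lf(\xi\cup\{e\})-\mathcal Lf(\xi).
\]
The removal of $e$ contributes $-\Lambda|e|$ to the right side. A move $\xi\to\xi'$ that is also possible in the presence of $e$ contributes its rate times $\nabla_ef(\xi')-\nabla_ef(\xi)\le0$. Each remaining move adds to $\xi$ an excursion $e'$ incompatible with $e$, and contributes at most $w(e')\Lambda|e'|$. By (\ref{dilute}) the total is at most $-\Lambda|e|/2$.
\end{proof}

Fix $\xi$, and split the times of $V$ at distance at least $2$ from all members of $\xi$ into maximal intervals. The excursions $e\sim\xi$ are exactly those placed within one of these intervals. Apply Lemma \ref{one} on each interval to $g(e)=\nabla_ef(\xi)$, and insert the result in Lemma \ref{gas}. This gives
\begin{equation}\label{pairs}
r(a)\Var_\nu f\le512\sum_{\{\omega,\omega'\}}\min\big(\nu(\omega),\nu(\omega')\big)\big(f(\omega)-f(\omega')\big)^2.
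\end{equation}
The sum is over pairs of paths that differ at exactly one time $t$, with the restriction that one of $\omega_t,\omega'_t$ is $o$ if $\omega_{t-1}=\omega_{t+1}=o$. No pair is counted twice, since $\xi$ is the set of excursions common to $\omega$ and $\omega'$.

Let $E_t$ be conditional expectation under $\nu$ given the states at all times other than $t$. Fix $t$ and those states. Each corresponding term of the sum in (\ref{pairs}) is at most
\[
2\min\big(\nu(\omega),\nu(\omega')\big)\Big((f-E_tf)^2(\omega)+(f-E_tf)^2(\omega')\Big).
\]
If $\omega_{t-1}$ or $\omega_{t+1}$ differs from $o$, then $\omega_t$ has at most $7$ possible values, so each path lies in at most $6$ of these pairs. Otherwise every pair contains the path with $\omega_t=o$, and by (\ref{mass}) that path has more mass than all the others together. In both cases the terms add up to at most $12\sum_\omega\nu(\omega)(f-E_tf)^2(\omega)$, summed over the paths with the fixed states. Therefore, for all bounded $f$,
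\begin{equation}\label{gap}
\gamma\Var_\nu f\le\sum_{t\in V}\|f-E_tf\|_\nu^2,\qquad\gamma=\frac{r(a)}{6144}.
\end{equation}

\subsubsection*{Step 7. The lower bound in (\ref{two})}

We pass from (\ref{gap}) to correlations by the detectability lemma of \citet{AALV2009}. We include the short argument, which is due to \citet{AAV2016}.

Let $S,T\subset V$ be disjoint. Let $f$ and $g$ be bounded functions of $X_S$ and $X_T$, centered and of norm $1$ under $\nu$. List $V$ as $t_1,\dots,t_{|V|}$, with the times in $S$ last. Put $f_0=f$, $f_i=E_{t_i}f_{i-1}$ and $\tilde f=f_{|V|}$. The projections $E_t$ with $t\notin S$ fix $f$, and those with $t\in S$ fix $g$. Hence
\[
\langle f,g\rangle_\nu=\langle\tilde f,g\rangle_\nu\le\|\tilde f\|_\nu.
\]

By the Markov property, $E_t$ and $E_{t'}$ commute if $|t-t'|\ge2$. For fixed $t$, the quantity $\|f_i-E_tf_i\|_\nu$ vanishes at the step where $t_i=t$. At a later step it can increase only if $|t_i-t|=1$, and then by at most $\|f_i-f_{i-1}\|_\nu$. Each time has at most two neighbors, so
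\[
\sum_{t\in V}\|\tilde f-E_t\tilde f\|_\nu^2\le4\sum_i\|f_i-f_{i-1}\|_\nu^2=4\big(1-\|\tilde f\|_\nu^2\big).
\]
The function $\tilde f$ is bounded and centered, so (\ref{gap}) gives $\|\tilde f\|_\nu^2\le4/(4+\gamma)$. Thus
\[
\Corr_\nu(f,g)\le1-\gamma/10\le1-10^{-5}r(a).
\]

Finally, fix disjoint finite sets $S,T\subset\mathbb Z$ and let $J\to\infty$. The chain is irreducible, aperiodic and positive recurrent. So the law of $X_{S\cup T}$ under $\nu$ converges in total variation to its stationary law, and the bound passes to the limit for bounded nonconstant $f$ and $g$. Hence $\rho_n^*(a)\le\rho_1^*(a)\le1-10^{-5}r(a)$. This completes the proof of Theorem \ref{profile}.

\section{Examples and remarks}

In the examples $k=2$, and we identify the mixture $\theta C_1+(1-\theta)C_2$ with $\theta\in[0,1]$. The copulas come from Theorem \ref{sets}, so they are symmetric and absolutely continuous and they satisfy (\ref{fast}).

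\begin{example}\label{rational}
There are two copulas whose mixture generates a $\rho^*$-mixing chain exactly when $\theta$ is rational. There are no two copulas for which this happens exactly when $\theta$ is irrational.
\end{example}

Indeed, the rationals form an $F_\sigma$ set and, by Baire's theorem, the irrationals do not. Now compare $\theta=1/2$ with a nearby irrational weight. The two copula densities vanish on the same set, and elsewhere their ratio is uniformly as close to $1$ as we wish. Yet one chain has $\rho_n^*\to0$ exponentially fast, and the other has $\rho_n^*=1$ for all $n$.

\begin{example}
For $W=\{0,1\}$, both components generate $\rho^*$-mixing chains and no proper mixture does. For $W=[0,1]\setminus\{1/2\}$, only the equal mixture fails to be $\rho^*$-mixing. For $W=\{1/2\}$, only the equal mixture is $\rho^*$-mixing. For $W=[0,\theta_0]$ or $W=[0,\theta_0)$ with $0<\theta_0<1$, there is a critical weight, at which either behavior can occur.
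\end{example}

The first of these choices answers the question in the conclusion of \citet{Longla2015} in the negative.

\begin{remark}\label{finite}
No fixed finite set of times can detect a transition between weights with the same support. Let $0<\kappa\le1$, suppose that $\kappa a_i\le a'_i\le a_i/\kappa$ for all $i$, and let $S,T\subset\{0,\dots,m\}$ be nonempty. Then, for any copulas, the values of $1-\rho(U_S,U_T)$ at $a$ and at $a'$ differ by a factor of at most $\kappa^{-2m}$.
\end{remark}

To see this, note that by (\ref{words}) the two laws of $(U_0,\dots,U_m)$ differ by a factor of at most $\kappa^{-m}$. The same then holds for variances, because $\Var f=\inf_c\E(f-c)^2$. It remains to use
\[
1-\rho(U_S,U_T)=\inf_{f,g}\frac{\Var\big(f(U_S)-g(U_T)\big)}{\Var f(U_S)+\Var g(U_T)}.
\]
In our construction for Example \ref{rational}, $\rho_1^*<1$ at $\theta=1/2$. So at an irrational weight any two disjoint finite sets of variables have maximal correlation less than $1$, although $\rho_n^*=1$ for all $n$. By contrast, the reversible chain of \citet{Bradley2015} has maximal correlation $1$ between $X_0$ and $(X_{-n},X_n)$ for every $n$.

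\begin{conclusion}
For $\rho$-mixing, $\beta$-mixing, $\phi$-mixing and lower $\psi$-mixing, checking one vector of positive weights settles all of them. For $\rho^*$-mixing, even a dense set of weights does not suffice in general. The results hold for any continuous marginal distribution, since the quantile transformation preserves all the coefficients.

Our copulas have unbounded densities and were built for this purpose. We do not know whether the weights can matter when one component is a Gaussian copula, or when the mixture consists of one copula and the upper bound $\min(x,y)$.
\end{conclusion}

\begin{thebibliography}{99}

\bibitem[Aharonov et~al.(2009)]{AALV2009}
Aharonov, D., Arad, I., Landau, Z., Vazirani, U., 2009. The detectability lemma and quantum gap amplification. In: Proc. 41st ACM Symposium on Theory of Computing, 417--426.

\bibitem[Anshu et~al.(2016)]{AAV2016}
Anshu, A., Arad, I., Vidick, T., 2016. Simple proof of the detectability lemma and spectral gap amplification. Phys. Rev. B 93, 205142.

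\bibitem[Bradley(1997)]{Bradley1997}
Bradley, R.C., 1997. Every ``lower psi-mixing'' Markov chain is ``interlaced rho-mixing''. Stochastic Process. Appl. 72, 221--239.

\bibitem[Bradley(2001)]{Bradley2001}
Bradley, R.C., 2001. A stationary rho-mixing Markov chain which is not ``interlaced'' rho-mixing. J. Theoret. Probab. 14, 717--727.

\bibitem[Bradley(2005)]{Bradley2005}
Bradley, R.C., 2005. Basic properties of strong mixing conditions. A survey and some open questions. Probab. Surv. 2, 107--144.

\bibitem[Bradley(2015)]{Bradley2015}
Bradley, R.C., 2015. On mixing properties of reversible Markov chains. New Zealand J. Math. 45, 71--87.

\bibitem[Bubley and Dyer(1997)]{BubleyDyer1997}
Bubley, R., Dyer, M., 1997. Path coupling: a technique for proving rapid mixing in Markov chains. In: Proc. 38th IEEE Symposium on Foundations of Computer Science, 223--231.

\bibitem[Chen(1998)]{Chen1998}
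Chen, M.-F., 1998. Trilogy of couplings and general formulas for lower bound of spectral gap. In: Probability Towards 2000, Lecture Notes in Statistics 128, Springer, 123--136.

\bibitem[Fern\'andez et~al.(2001)]{FFG2001}
Fern\'andez, R., Ferrari, P.A., Garcia, N.L., 2001. Loss network representation of Peierls contours. Ann. Probab. 29, 902--937.

\bibitem[Longla(2013)]{Longla2013}
Longla, M., 2013. Remarks on the speed of convergence of mixing coefficients and applications. Statist. Probab. Lett. 83, 2439--2445.

\bibitem[Longla(2015)]{Longla2015}
Longla, M., 2015. On mixtures of copulas and mixing coefficients. J. Multivariate Anal. 139, 259--265.

\bibitem[Longla et~al.(2021)]{LMD2021}
Longla, M., Muia Nthiani, M., Djongreba Ndikwa, F., 2021. Dependence and mixing for perturbations of copula-based Markov chains. arXiv:2106.05766.

\bibitem[Longla and Peligrad(2012)]{LonPel2012}
Longla, M., Peligrad, M., 2012. Some aspects of modeling dependence in copula-based Markov chains. J. Multivariate Anal. 111, 234--240.

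\end{thebibliography}

\end{document}
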